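\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sG}{\mathsf{G}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Domain decomposition of $p$-Laplace type problems on metric graphs]{Scalable randomized domain decomposition of $p$-Laplace type problems on arbitrary metric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

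\begin{abstract}
We construct a two-level domain decomposition method for monotone problems of $p$-Laplace type on metric graphs, such as the stationary equations of gas and water networks. Each step draws from a precomputed list a partition of the $n$ free vertices into sets of size at most $K$ and a coarse space of dimension at most $n/K$. We prove that on every finite metric graph the list can be chosen, independently of the load, so that the expected relative energy error is below $\varepsilon$ after $O(\varepsilon^{-\theta}\log^{\sigma}K)$ steps if $p\neq2$, with explicit exponents depending on $p$, and after $O(\log\varepsilon^{-1}\log^2K)$ steps if $p=2$. The constants depend only on $p$ and on a constant that compares the nonlinearities with the power law. They do not depend on the size of the graph, its degrees, its edge lengths or the coefficient weights. The same holds for linear finite elements on any mesh on which the reaction weight is elementwise constant. The proof rests on a decomposition with stability constant $O(\log K)$ for all $p$. We show that this order is optimal for large $p$, and that for $p\neq2$ no load-independent list gives a geometric rate that is uniform in the graph.
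\end{abstract}

\maketitle

\section{Introduction}
Flow through a network of pipes is naturally modelled on a metric graph, and the flux is usually a nonlinear function of the gradient of the potential. In a gas pipeline it is proportional to the square root of the gradient of the squared pressure. In a water main the Hazen-Williams law prescribes the power $0.54$ of the gradient of the head. Both laws give a $p$-Laplace equation, with $p=3/2$ and $p=1.54$, respectively. See \cite{MT} for the analysis of such equations on metric graphs and \cite{Holden} for large scale simulations on networks.

Let $\sG$ be a finite, simple, connected metric graph with vertex set $\sV$ and edge set $\sE$, where the edge $\se$ is identified with $[0,\ell_\se]$. Let $\sV_D\subset\sV$ be a possibly empty set of Dirichlet vertices and let $\Gamma=\sV\setminus\sV_D$ be the set of free vertices. We write $n=|\Gamma|\ge1$ and $m=|\sE|$. We study the problem of finding a continuous function $u=(u_\se)_{\se\in\sE}$ with
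\begin{equation}\label{eq:PDE}
\left\{\begin{aligned}
-\big(a_\se(x,u_\se')\big)'+b_\se(x,u_\se)&=f_\se,&&x\in(0,\ell_\se),\ \se\in\sE,\\
\textstyle\sum_{\se\ni\sv}\mathsf{n}_\se(\sv)\,a_\se\big(\sv,u_\se'(\sv)\big)&=f_\sv,&&\sv\in\Gamma,\\
u(\sv)&=0,&&\sv\in\sV_D,
\end{aligned}\right.
\end{equation}
where $\mathsf{n}_\se(\sv)$ is $-1$ at the origin of $\se$ and $1$ at its other end. The functions $a(x,\xi)$ and $b(x,\xi)$ behave like $c(x)|\xi|^{p-2}\xi$ and $q(x)|\xi|^{p-2}\xi$ up to a factor $\Lambda$, with one exponent $1<p<\infty$ and weights $c>0$ and $q\ge0$. The precise assumption is \eqref{eq:structure} below.

For linear problems, Arioli and Benzi \cite{AB} analysed finite elements on metric graphs and reduced the discrete problem to a Schur complement system on the vertices. Kov\'acs and V\'aghy \cite{KV} proved that a Neumann-Neumann iteration for this system converges at a rate independent of the mesh. Their constants depend on the graph and on the coefficients, while their experiments suggest that the dependence on the graph can be removed. Scalable two-level methods are known for linear problems on networks that resemble a Euclidean domain at coarse scales \cite{GHM}. Spectral coarse spaces \cite{GenEO} remove the dependence on the coefficients, but their dimension is determined by local eigenvalue problems and is not known in advance.

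Much less is available for nonlinear problems. Domain decomposition on networks has been developed for optimal control, including semilinear gas models \cite{LL,LMSS}. Rates for two-level Schwarz methods for the $p$-Laplacian were proved in \cite{TX,Park}, and asymptotic linear convergence in \cite{LP}. These rates concern Euclidean domains and use shape regular coarse meshes and Poincar\'e inequalities on the subdomains. A general network offers neither, and for $p\ne2$ there is no linear eigenvalue problem to replace them. We know of no earlier bound for $p\neq2$ that is uniform over all networks while both the local problems and the coarse problem remain small.

We prove such a bound. Fix an integer $K\ge2$. Our method works on the nonlinear Schur complement system. In each step it solves independent Dirichlet problems on disjoint sets of at most $K$ vertices, and one coarse problem with at most $n/K$ unknowns. No Neumann problems are solved. Instead, the sets and the coarse space are drawn anew in each step from a list that depends only on $K$, $p$, the graph, the weights and the mesh. For $p\ne2$, Theorem \ref{thm:main} bounds the expected relative energy error after $k$ steps by
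\begin{equation}\label{eq:intro}
\Big(1+\frac{c_0k}{\log^{\sigma}K}\Big)^{-1/\theta},\qquad
(\sigma,\theta)=\begin{cases}\big(\frac{p}{p-1},\frac{2-p}{2(p-1)}\big),&p\le2,\\[2pt] \big(2,\frac{p-2}{p}\big),&p\ge2,\end{cases}
\end{equation}
and for $p=2$ by $\exp(-c_0k/\log^2K)$. Here $c_0>0$ depends only on $p$ and $\Lambda$. For the gas law, $O(\varepsilon^{-1/2}\log^3K)$ steps therefore reach the accuracy $\varepsilon$ on every network.

The proof has two main steps. For an arbitrary metric on the vertices we build a decomposition that is stable for Lipschitz functions. We then average over a sequence of metrics and obtain stability in $W^{1,p}$. The first step uses the random partitions of C\u alinescu, Karloff and Rabani \cite{CKR}, turned into partitions of unity in the manner of Lee and Naor \cite{LN}, and the density nets of \cite{CDG}. The second adapts the game between metrics and routings used for oblivious routing by R\"acke \cite{Racke} and by Englert and R\"acke \cite{ER}. It is also close in spirit to Rubio de Francia's extrapolation \cite{RdF}.

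Our result concerns the number of parallel steps and the number of unknowns in the subproblems. The list is computed in polynomial time, but we have not optimized this cost. We make no claim about total work, for which almost linear time algorithms of a different kind are known \cite{CKLPPS}.

In Section 2 we set up the variational problem, its reduction to the vertices and a randomized Schwarz framework. In Section 3 we construct the decompositions and prove the main theorem. Section 4 gives two examples that show the limits of possible improvements.

\section{Preliminaries}
Throughout, $1<p<\infty$, $\phi(\xi)=|\xi|^{p-2}\xi$ and
\[
s=\min\{p,2\},\qquad r=\max\{p,2\}.
\]
The exponents in \eqref{eq:intro} are then $\sigma=s/(s-1)$ and $\theta=(r-s)/(r(s-1))$. In this section $C$ denotes constants that depend only on $p$ and $\Lambda$.

\subsection{The abstract problem}
Let $c,1/c,q\in L^\infty(\sG)$ with $c>0$ and $q\ge0$. No bound on these functions enters our estimates. We assume that $\sV_D\neq\emptyset$ or that $q$ is not zero almost everywhere. The functions $a$ and $b$ are measurable in $x$, vanish at $\xi=0$, and satisfy, for some $\Lambda\ge1$ and all $\xi>\eta$,
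\begin{equation}\label{eq:structure}
c(x)\le\frac{a(x,\xi)-a(x,\eta)}{\phi(\xi)-\phi(\eta)}\le\Lambda c(x),\qquad
q(x)\le\frac{b(x,\xi)-b(x,\eta)}{\phi(\xi)-\phi(\eta)}\le\Lambda q(x).
\end{equation}

We treat the continuous and the discrete problem together. Let $W$ be either
\begin{enumerate}[label=(\alph*)]
\item the space of continuous, edgewise $W^{1,p}$ functions that vanish on $\sV_D$, or
\item its subspace of piecewise linear functions on an arbitrary mesh whose nodes include the vertices. In this case we assume that $q$ is constant on each element.
\end{enumerate}
The norm of $W$ is given by
\[
\|u\|^p=\int_\sG\big(c|u'|^p+q|u|^p\big)\,dx.
\]
A load is a nonzero functional on $W$ of the form $f(u)=\sum_\se f^{\se}(u_\se)$, with $f^{\se}$ linear and bounded on $W^{1,p}(0,\ell_\se)$. This includes the distributed and nodal sources in \eqref{eq:PDE}. Let $A$ and $B$ be the primitives of $a$ and $b$ in $\xi$ that vanish at $0$. The weak or finite element solution $u^*$ of \eqref{eq:PDE} is the unique minimizer in $W$ of the strictly convex, coercive energy
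\[
\cE(u)=\int_\sG\big(A(x,u')+B(x,u)\big)\,dx-f(u).
\]
We put $\cE^*=\cE(u^*)<0$ and $D(u,w)=\cE(u+w)-\cE(u)-\cE'(u)w$. The following estimates are standard.

\begin{lemma}\label{lem:energy}
Let $u,w,w_1,w_2,\dots\in W$.
\begin{enumerate}[label=(\roman*)]
\item If at most three of the $w_i$ are nonzero on each edge and $Y=\sum_i\|w_i\|^p$, then $\sum_iD(u,w_i)\le C\big(\|u\|^{p-s}Y^{s/p}+Y\big)$.
\item $\|w\|^r\le C(\|u\|+\|w\|)^{r-p}D(u,w)$.
\item If $\cE(u)\le0$, then $\|u\|^p\le C|\cE^*|$. Moreover, $|\cE^*|\le\Lambda\|u^*\|^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity and Taylor's formula, $|\xi+\eta|^p-|\xi|^p-p\phi(\xi)\eta$ is comparable to $(|\xi|+|\eta|)^{p-2}\eta^2$. Integrating \eqref{eq:structure} shows that $D(u,w)$ is comparable to
\begin{equation}\label{eq:bregman}
\int_\sG\Big(c\,(|u'|+|w'|)^{p-2}|w'|^2+q\,(|u|+|w|)^{p-2}|w|^2\Big)dx.
\end{equation}
This gives (i) for $p\le2$ and (ii) for $p\ge2$. For $p>2$, (i) follows from the bound $(|\xi|+|\eta|)^{p-2}\eta^2\le C(|\xi|^{p-2}\eta^2+|\eta|^p)$ and H\"older's inequality. For $p<2$, (ii) follows from H\"older's inequality applied to
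\[
|\eta|^p=\big((|\xi|+|\eta|)^{p-2}\eta^2\big)^{p/2}\big((|\xi|+|\eta|)^p\big)^{1-p/2}.
\]
For (iii) we use $\|u\|^p\le p\,(\cE(u)+f(u))\le\Lambda\|u\|^p$. If $\cE(u)\le0$, the first inequality gives $\|u\|^{p-1}\le p\|f\|_{W'}$. The second gives $\|f\|_{W'}^{p/(p-1)}\le C|\cE^*|$. Finally, $|\cE^*|\le f(u^*)\le\Lambda\|u^*\|^p$ because $\cE'(u^*)u^*=0$.
\end{proof}

\subsection{The nonlinear Schur complement}
Let $U=\RR^\Gamma$, with elements extended by zero to $\sV_D$. For $v\in U$ let $\cH v$ minimize $\cE$ among the functions in $W$ with vertex values $v$. It is computed by one Dirichlet problem on each edge. The reduced energy
\[
J(v)=\cE(\cH v)=\sum_{\se\in\sE}J_\se(v)
\]
is a sum of convex functions, and $J_\se$ depends only on the values at the two ends of $\se$. Its minimizer is $v^*=u^*|_\Gamma$, and $J(0)\le0$. For a linear problem, $J'(v)=0$ is the Schur complement system of \cite{AB,KV} for the decomposition into edges. We equip $U$ with the norm
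\[
\|v\|_\Gamma=\min\{\|w\|:w\in W,\ w|_\Gamma=v\}.
\]

This norm is equivalent to that of a weighted combinatorial graph, whose edges we call links. Let $\sX=\Gamma\cup\{o\}$, where $o$ is a new point, and set $v(o)=0$ for $v\in U$. For a link $l$ from $x$ to $y$ we write $\nabla_lv=v(y)-v(x)$.

\begin{lemma}\label{lem:links}
There is a connected multigraph on $\sX$ with a set $\sL$ of at most $3m$ links and weights $\gamma_l>0$ such that
\[
\tfrac18[v]\le\|v\|_\Gamma\le3[v],\qquad\text{where}\quad[v]^p=\sum_{l\in\sL}|\gamma_l\nabla_lv|^p.
\]
\end{lemma}
\begin{proof}
Fix an edge and let $\nu(\xi,\eta)$ be the least norm, on this edge, of a function of type (a) or (b) with end values $\xi$ and $\eta$. Then $\nu$ is a seminorm on $\RR^2$. If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then
\begin{equation}\label{eq:markov}
\nu(\psi(\xi),\psi(\eta))\le4\nu(\xi,\eta).
\end{equation}
In case (a) this follows by composing with $\psi$. In case (b) we apply $\psi$ to the nodal values. This increases neither the modulus of the slope nor the maximum modulus on any element. The mean of $|w|^p$ over an element is at least $\max|w|^p/(2p+2)$ for linear $w$, and $(2p+2)^{1/p}\le4$.

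By the triangle inequality there are $\gamma,\gamma',\gamma''\ge0$ with
\[
\gamma+\gamma'=\nu(1,0),\qquad\gamma+\gamma''=\nu(0,1),\qquad\gamma'+\gamma''=\nu(1,1).
\]
The function $\mu(\xi,\eta)=\gamma|\xi-\eta|+\gamma'|\xi|+\gamma''|\eta|$ equals $\nu$ on the six rays through $\pm(1,0)$, $\pm(1,1)$ and $\pm(0,1)$, and it is linear on the cones between consecutive rays. Write a vector $y$ in such a cone as $y_1+y_2$, with $y_1$ and $y_2$ on the bounding rays. Then $\nu(y)\le\nu(y_1)+\nu(y_2)=\mu(y)$. Each $y_i$ is obtained from $y$ by a truncation $\psi$ as in \eqref{eq:markov}, so $\mu(y)\le8\nu(y)$.

We join the two ends of the edge by a link of weight $\gamma$, and join them to $o$ by links of weights $\gamma'$ and $\gamma''$. We identify $\sV_D$ with $o$ and discard loops and links of weight zero. The $\ell^1$ norm on $\RR^3$ lies between the $\ell^p$ norm and three times that norm, so summation over the edges gives the inequalities. The multigraph is connected because $[\,\cdot\,]$ is a norm.
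\end{proof}

\subsection{Randomized additive Schwarz framework}
A \emph{$K$-decomposition} is a pair $(\cP,U_0)$, where $\cP$ is a partition of $\Gamma$ into sets of at most $K$ vertices and $U_0\subset U$ is a subspace of dimension at most $n/K$. For $P\in\cP$ let $U_P$ be the space of elements of $U$ that vanish outside $P$.

Consider a finite list $(\cP^\omega,U_0^\omega)$ of $K$-decompositions, with repetitions allowed, and let $\EE_\omega$ denote the average over the list. We call the list \emph{$\alpha$-stable}, where $\alpha\ge1$, if every $v\in U$ has components $v_0^\omega\in U_0^\omega$ and $v_P^\omega\in U_P$, $P\in\cP^\omega$, such that
\begin{equation}\label{eq:stable}
v=\EE_\omega\Big(v_0^\omega+\sum_Pv_P^\omega\Big),\qquad
\EE_\omega\Big(\|v_0^\omega\|_\Gamma^p+\sum_P\|v_P^\omega\|_\Gamma^p\Big)\le\alpha^p\|v\|_\Gamma^p.
\end{equation}

The iteration starts from any $v^0$ with $J(v^0)\le0$, for instance $v^0=0$. Given $v^k$, we draw $(\cP,U_0)$ uniformly from the list, independently of the earlier draws, and compute
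\begin{equation}\label{eq:iteration}
w_i=\operatorname*{arg\,min}_{w\in U_i}J(v^k+w),\quad i\in\{0\}\cup\cP,\qquad v^{k+1}=v^k+\frac13\sum_iw_i.
\end{equation}
These problems are independent of each other. The one for $P$ is problem \eqref{eq:PDE} on the edges incident to $P$, with the Dirichlet data $v^k$ at the vertices outside $P$. We measure the error by
\[
z_k=\frac{\EE J(v^k)-\cE^*}{|\cE^*|}.
\]
The next theorem adapts the descent argument of \cite{TX,Park} to randomly chosen subspaces. For linear problems, random subspace correction was analysed in \cite{GO}.

\begin{thm}\label{thm:schwarz}
There is $c_1=c_1(p,\Lambda)>0$ such that for every $\alpha$-stable list
\[
z_k\le(1+c_1\alpha^{-\sigma}k)^{-1/\theta}\quad\text{if }p\ne2,\qquad z_k\le\exp(-c_1\alpha^{-2}k)\quad\text{if }p=2.
\]
Moreover, $\EE\|\cH v^k-u^*\|^r\le Cz_k\|u^*\|^r$.
\end{thm}
\begin{proof}
Write $v=v^k$. At most three of the corrections are nonzero at the ends of a given edge. The convexity of each $J_\se$ therefore gives
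\begin{equation}\label{eq:third}
J(v^{k+1})-J(v)\le\frac13\sum_i\big(J(v+w_i)-J(v)\big)\le0.
\end{equation}
In particular, all iterates satisfy $J\le0$. Put $u=\cH v$, $R=|\cE^*|^{1/p}$ and $z=(J(v)-\cE^*)/R^p\in[0,1]$. Since $D(u^*,u-u^*)=zR^p$, Lemma \ref{lem:energy}(ii) and (iii) give
\begin{equation}\label{eq:error}
\|u\|\le CR,\qquad\|v^*-v\|_\Gamma\le\|u^*-u\|\le CRz^{1/r}.
\end{equation}
Together with $R\le C\|u^*\|$ this proves the last claim.

Let $e_i$ be the components of $v^*-v$ in \eqref{eq:stable}, and let $\hat e_i\in W$ be their extensions of least norm. At most three of the $\hat e_i$ are nonzero on each edge. For $t\ge0$ we have
\[
J(v+w_i)\le\cE(u+t\hat e_i)=J(v)+t\,\cE'(u)\hat e_i+D(u,t\hat e_i).
\]
The functional $\cE'(u)$ vanishes on functions with zero vertex values. By the first part of \eqref{eq:stable} and convexity,
\[
\EE_\omega\sum_i\cE'(u)\hat e_i=\cE'(u)(u^*-u)\le-zR^p.
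\]
Suppose that $t\alpha\le1$. Lemma \ref{lem:energy}(i), Jensen's inequality, the second part of \eqref{eq:stable} and \eqref{eq:error} show that
\[
\EE_\omega\sum_iD(u,t\hat e_i)\le CR^p\big((t\alpha z^{1/r})^s+(t\alpha z^{1/r})^p\big)\le C_1R^p(t\alpha)^sz^{s/r}
\]
for some $C_1=C_1(p,\Lambda)\ge1$. Choose $t$ by $t^{s-1}=\alpha^{-s}z^{1-s/r}/(2C_1)$. Then $t\alpha\le1$, and the last bound equals $tzR^p/2$. By \eqref{eq:third}, the conditional expectation of the next value of $z$ is at most
\[
z-tz/6=z-c_2\alpha^{-\sigma}z^{1+\theta},\qquad c_2=c_2(p,\Lambda)>0.
\]
Jensen's inequality now yields $z_{k+1}\le z_k-c_2\alpha^{-\sigma}z_k^{1+\theta}$. Since $z_0\le1$, this settles the case $\theta=0$. For $\theta>0$ it implies $z_{k+1}^{-\theta}\ge z_k^{-\theta}+\theta c_2\alpha^{-\sigma}$ as long as $z_{k+1}>0$, and the claim follows by summation.
\end{proof}

\section{Construction of the method}
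It remains to find an $\alpha$-stable list with $\alpha=O(\log K)$. We work on the multigraph $(\sX,\sL)$ of Lemma \ref{lem:links}.

\subsection{Lipschitz version}
Assign arbitrary lengths $g_l>0$ to the links. They need not be related to the edge lengths of $\sG$. Let $d$ be the resulting shortest path metric on $\sX$. The Lipschitz constant of a function on $\sX$ is then $\Lip(v)=\max_l|\nabla_lv|/g_l$. We set
\[
L=64(1+\log K),\qquad\lambda=600L,\qquad N=\lceil8\log(2n)\rceil.
\]

\begin{lemma}\label{lem:lip}
There are $K$-decompositions $(\cP_j,U_0)$, $j=1,\dots,N$, and linear maps $T_0:U\to U_0$ and $T_{j,P}:U\to U_P$, $P\in\cP_j$, such that
\begin{equation}\label{eq:identity}
v=T_0v+\frac1N\sum_{j=1}^N\sum_{P\in\cP_j}T_{j,P}v,\qquad v\in U,
\end{equation}
and each of these maps $T$ satisfies $\Lip(Tv)\le\lambda\Lip(v)$.
\end{lemma}
\begin{proof}
\emph{Local scale and coarse vertices.} For $x\in\Gamma$ let $B(x,t)=\{y\in\Gamma:d(x,y)\le t\}$ and
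\[
\rho(x)=\min\big\{d(x,o),\ \inf\{t:|B(x,t)|>K\}\big\}.
\]
The function $\rho$ is positive and $1$-Lipschitz, and $|B(x,t)|\le K$ for $t<\rho(x)$. Go through the vertices with $\rho(x)<d(x,o)$ in order of nondecreasing $\rho$. Select $x$ if $B(x,\rho(x))$ is disjoint from the corresponding balls of the vertices selected earlier. Each of these balls has more than $K$ points, so the set $Z$ of selected vertices has $|Z|\le n/K$. By construction, for every $x\in\Gamma$ there is $\zeta(x)\in Z\cup\{o\}$ with $d(x,\zeta(x))\le2\rho(x)$.

\emph{Random partitions.} Choose $\beta$ uniformly in $[\frac18,\frac14]$ and, independently, a uniformly random order of $\Gamma$. Assign each $x\in\Gamma$ to the first $y$ with $x\in B(y,\beta\rho(y))$. The nonempty classes form a partition into sets of at most $K$ vertices. If $P$ is the class of $y$, put $\zeta_P=\zeta(y)$. For $x\in P$ we have $\rho(y)\le\frac43\rho(x)$, and hence
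\begin{equation}\label{eq:near}
d(x,\zeta_P)\le\tfrac94\rho(y)\le3\rho(x).
\end{equation}

Fix $x$ and let $B=B(x,\rho(x)/L)$. We claim that $B$ lies in a single class with probability at least $\frac12$. The ball of $y$ can meet $B$ only if $d(y,B)\le\rho(y)/4$. In that case
\[
d(x,y)\le\frac{\rho(x)}L+\frac{\rho(x)+d(x,y)}4,
\]
so $d(x,y)\le\rho(x)/2$. Thus there are at most $K$ such vertices $y_1,y_2,\dots$, and each has $\rho(y_i)\ge\rho(x)/2$. Number them so that $\beta_i=d(y_i,B)/\rho(y_i)$ is nondecreasing.

Suppose that $B$ is split, and let $y_i$ be the first vertex in the random order whose ball meets $B$. This ball does not contain $B$. Since $B$ has diameter at most $2\rho(x)/L$, it follows that $\beta_i\le\beta<\beta_i+4/L$, an event of probability at most $32/L$. The balls of $y_1,\dots,y_{i-1}$ also meet $B$, so $y_i$ precedes all of them. This is an independent event of probability $1/i$. Therefore $B$ is split with probability at most $\frac{32}L\sum_{i\le K}\frac1i\le\frac12$.

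Draw $N$ independent partitions. By Hoeffding's inequality, the ball $B$ is unsplit in fewer than $N/4$ of them with probability at most $e^{-N/8}\le1/(2n)$. So with probability at least $\frac12$, every $x$ has its ball unsplit in at least $N/4$ partitions. We fix such an outcome $\cP_1,\dots,\cP_N$, and regard classes of different partitions as distinct.

\emph{Partition of unity.} On $\Gamma$ define
\[
\delta_P(x)=\min\Big\{d(x,\sX\setminus P),\frac{\rho(x)}L\Big\},\qquad
\delta=\frac1N\sum_j\sum_{P\in\cP_j}\delta_P,\qquad\chi_P=\frac{\delta_P}{\delta},
\]
and let $\chi_P(o)=0$. Each $\delta_P$ is $1$-Lipschitz. So is $\sum_{P\in\cP_j}\delta_P$, because its values at points $x,y$ in different classes both lie in $[0,d(x,y)]$. Hence $\delta$ is $1$-Lipschitz. The choice of the partitions gives $\delta\ge\rho/(4L)$, so $0\le\chi_P\le4$. For $x,y\in\Gamma$ we obtain
\[
|\chi_P(x)-\chi_P(y)|\le\frac{|\delta_P(x)-\delta_P(y)|+\chi_P(y)|\delta(x)-\delta(y)|}{\delta(x)}\le20L\,\frac{d(x,y)}{\rho(x)}.
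\]
The resulting bound also holds for $y=o$, since $\rho(x)\le d(x,o)$. By the product rule, every function $w$ on $\sX$ with $|w|\le3\rho$ on $P$ satisfies
\begin{equation}\label{eq:product}
\Lip(\chi_Pw)\le60L+4\Lip(w).
\end{equation}
Indeed, it suffices to consider pairs $x,y$ with $x\in P$, and for these the difference is at most $|\chi_P(x)-\chi_P(y)||w(x)|+\chi_P(y)|w(x)-w(y)|$.

\emph{The maps.} Define
\[
T_0v=\frac1N\sum_j\sum_{P\in\cP_j}v(\zeta_P)\chi_P,\qquad T_{j,P}v=\chi_P\,(v-T_0v),
\]
and let $U_0$ be the range of $T_0$. Since $T_0v$ depends only on $v|_Z$, we have $\dim U_0\le n/K$. The identity \eqref{eq:identity} holds because $\frac1N\sum_j\sum_P\chi_P=1$ on $\Gamma$.

Let $\Lip(v)\le1$. By \eqref{eq:near}, $|v-v(\zeta_P)|\le3\rho$ on $P$. Therefore
\[
v-T_0v=\frac1N\sum_j\sum_{P\in\cP_j}\chi_P\,\big(v-v(\zeta_P)\big)
\]
is bounded in modulus by $3\rho$. At most two classes of each partition meet a given pair of points, so \eqref{eq:product} gives $\Lip(v-T_0v)\le2(60L+4)\le128L$. It follows that $\Lip(T_0v)\le129L$ and, by \eqref{eq:product} again, that $\Lip(T_{j,P}v)\le572L$.
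\end{proof}

\subsection{The $W^{1,p}$ version}
For a single metric, the maps of Lemma \ref{lem:lip} may have a large norm on $(U,\|\cdot\|_\Gamma)$. The next lemma bounds the energy of the components by a weighted energy of $v$, whose weights have a small mean under any prescribed distribution on the links. We write $G_lv=\gamma_l\nabla_lv$.

\begin{lemma}\label{lem:response}
Let $\xi_l>0$ with $\sum_l\xi_l=1$, and apply Lemma \ref{lem:lip} with $g_l=\xi_l^{1/p}/\gamma_l$. Then there are $\eta_l\ge0$ with $\sum_l\eta_l\xi_l\le1$ such that
\begin{equation}\label{eq:response}
\frac1N\sum_{j=1}^N\Big([T_0v]^p+\sum_{P\in\cP_j}[T_{j,P}v]^p\Big)\le3\lambda^p\sum_{l\in\sL}\eta_l|G_lv|^p,\qquad v\in U.
\end{equation}
\end{lemma}
\begin{proof}
Fix one of the maps $T$ and a link $l'$. Lemma \ref{lem:lip} says that
\[
|G_{l'}Tv|\le\lambda\,\xi_{l'}^{1/p}\max_l\frac{|G_lv|}{\xi_l^{1/p}}.
\]
By the Hahn-Banach theorem there are numbers $t_l$, independent of $v$, with
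\begin{equation}\label{eq:flow}
G_{l'}Tv=\sum_lt_l\,G_lv,\qquad\sum_l|t_l|\,\xi_l^{1/p}\le\lambda\,\xi_{l'}^{1/p}.
\end{equation}
H\"older's inequality with the weights $|t_l|\xi_l^{1/p}$ gives
\[
|G_{l'}Tv|^p\le\sum_l\kappa_l|G_lv|^p,\qquad\kappa_l=\big(\lambda\xi_{l'}^{1/p}\big)^{p-1}|t_l|\,\xi_l^{1/p-1},
\]
and $\sum_l\kappa_l\xi_l\le\lambda^p\xi_{l'}$. For fixed $j$ and $l'$, the functional $G_{l'}T$ is nonzero for at most three of the maps $T_0$ and $T_{j,P}$. We sum over these maps and over $l'$, and then average over $j$.
\end{proof}

We now choose the distributions by the multiplicative weights rule, see \cite{AHK}.

\begin{thm}\label{thm:stable}
There is an absolute constant $C_0$ with the following property. For every $\sG$, $c$, $q$, $p$ and $W$ as in Section 2 and every $K\ge2$, there is a $(C_0\log K)$-stable list of $O(m\log^2(2m))$ $K$-decompositions.
\end{thm}
\begin{proof}
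Let $M=|\sL|$ and $I=\lceil M\log(2M)\rceil$. Start with the weights $y_l=1$, $l\in\sL$, and perform $I$ rounds. In round $i$ put
\[
\pi_l=\frac{y_l}{\sum_{l'}y_{l'}},\qquad\xi_l=\frac{\pi_l}2+\frac1{2M}.
\]
Lemma \ref{lem:response} provides $N$ decompositions, which we append to the list, and numbers $\eta_l^{(i)}$. We then multiply each $y_l$ by $1+\eta_l^{(i)}/(2M)$.

From $\sum_l\eta_l^{(i)}\xi_l\le1$ we get $\eta_l^{(i)}\le2M$ and $\sum_l\pi_l\eta_l^{(i)}\le2$. So the total weight grows by a factor of at most $1+1/M$ in each round. Since $2^t\le1+t$ on $[0,1]$, the final weights satisfy
\[
2^{\sum_i\eta_l^{(i)}/(2M)}\le y_l\le Me^{I/M}\le e^{2I/M}.
\]
Hence $\frac1I\sum_i\eta_l^{(i)}\le4/\log2<6$ for every link $l$.

For $v\in U$ and the entry $\omega=(i,j)$ of the list, take the components $T_0v$ and $T_{j,P}v$ of round $i$. Averaging \eqref{eq:identity} over the rounds gives the first part of \eqref{eq:stable}. Averaging \eqref{eq:response} gives
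\[
\EE_\omega\Big([v_0^\omega]^p+\sum_P[v_P^\omega]^p\Big)\le18\lambda^p[v]^p.
\]
By Lemma \ref{lem:links}, the second part of \eqref{eq:stable} holds with $\alpha=18\cdot24\,\lambda\le C_0\log K$. The list has $IN$ entries, and $M\le3m$, $n\le2m$.
\end{proof}

\begin{rem}
The proof is constructive. Its input consists of the numbers $\nu(1,0)$, $\nu(0,1)$ and $\nu(1,1)$ for each edge. Each round needs shortest paths, an expected number of at most two attempts to draw the partitions, and the coefficients in \eqref{eq:flow}, which solve uncapacitated minimum cost flow problems. The expected number of real arithmetic operations and $p$th roots is thus polynomial in $m$. The same list serves for all loads and for all $a$ and $b$ that satisfy \eqref{eq:structure}.
\end{rem}

\subsection{Schwarz iteration}
We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $1<p<\infty$ and $\Lambda\ge1$, and let $\sigma$ and $\theta$ be as in \eqref{eq:intro}. There are $c_0,C>0$, depending only on $p$ and $\Lambda$, with the following property. For every $\sG$, $c$, $q$ and $W$ as in Section 2 and every $K\ge2$, there is a list of $K$-decompositions such that for all $a,b$ satisfying \eqref{eq:structure}, every load and every $v^0$ with $J(v^0)\le0$, the iteration \eqref{eq:iteration} satisfies
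\[
z_k\le\begin{cases}\Big(1+\dfrac{c_0k}{\log^\sigma K}\Big)^{-1/\theta},&p\neq2,\\[10pt]
\exp\Big(-\dfrac{c_0k}{\log^2K}\Big),&p=2,\end{cases}
\qquad\text{and}\qquad\EE\,\frac{\|\cH v^k-u^*\|^r}{\|u^*\|^r}\le Cz_k.
\]
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:schwarz} to the list of Theorem \ref{thm:stable}.
\end{proof}

\begin{rem}
The argument also applies to the energy $\frac1p\int(c|\nabla u|^p+q|u|^p)-f(u)$ on a bounded domain in $\RR^d$ with zero boundary values, discretized by linear elements on a shape regular simplicial mesh. The coefficients $c>0$ and $q\ge0$ are elementwise constant and otherwise arbitrary. Here $\Gamma$ is the set of interior nodes, Lemma \ref{lem:links} is replaced by norm equivalence on a reference simplex, and the factor $\frac13$ in \eqref{eq:iteration} becomes $\frac1{d+2}$. The constants then depend only on $p$, $d$ and the shape regularity.
\end{rem}

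\section{Lower bounds}
In both examples all edges have length one, there is a single Dirichlet vertex $o$, and $c=1$, $q=0$, $a=\phi$ and $b=0$. We take $W$ of type (a). Then $\|v\|_\Gamma^p=\sum_\se|\nabla_\se v|^p$.

\subsection{Cubic graphs of large girth}
No bound that is uniform in $p$ can improve on the logarithm in Theorem \ref{thm:stable}. We do not know the optimal dependence on $K$ for fixed $p$.

\begin{prop}
There is an absolute constant $c_3>0$ with the following property. For every $K\ge256$ there are a metric graph and a number $p_0$ such that for $p\ge p_0$, every $\alpha$-stable list of $K$-decompositions has $\alpha\ge c_3\log K$.
\end{prop}
\begin{proof}
Take a connected cubic graph of girth greater than $K$, see \cite{ES}, with $n'=n+1$ vertices and graph distance $d$. Let $t=\lfloor\frac18\log_2K\rfloor$ and $Q=4^{t+1}\le4K^{1/4}$. A greedy colouring with $Q$ colours gives classes whose points are more than $2t$ apart. For a vertex $x$, let $F_x(v)$ be $v(x)$ minus the mean of $v$ over the sphere of radius $t$ about $x$. All these spheres have the same size.

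Choose a colour uniformly at random and let $Z$ be its class. Choose independent uniform signs $\epsilon_x$, $x\in Z$, and put
\[
F=\sum_{x\in Z}\epsilon_xF_x,\qquad v=\sum_{x\in Z}\epsilon_x\big(t-d(x,\cdot)\big)_++\text{const},
\]
with the constant chosen so that $v(o)=0$. Then $v$ is $1$-Lipschitz and $F(v)=t|Z|$. Below, $\EE$ is the expectation over $Z$, the signs and an independent entry $\omega$ of the list. Take the components of $v$ from \eqref{eq:stable} and let $S^p=\|v_0^\omega\|_\Gamma^p+\sum_P\|v_P^\omega\|_\Gamma^p$. Every component is $S$-Lipschitz, and $\EE S^p\le\alpha^pm$.

Let $h(x)$ be the distance from $x$ to the nearest vertex outside its class in $\cP^\omega$, and let $h(o)=0$. Each set $P_i=\{x\in P:h(x)>i\}$ induces a forest, in which the points of $P_{i+1}$ have degree three. Hence $|P_{i+1}|\le|P_i|/2$ and $\sum_xh(x)\le2n$. Since $|\sum_Pv_P^\omega|\le Sh$, we have $|F(\sum_Pv_P^\omega)|\le SY_1$, where $Y_1$ is the sum over $x\in Z$ of $h(x)$ and of the mean of $h$ over the sphere about $x$. Thus $\EE Y_1\le4n'/Q$.

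The vector $(F_x(v_0^\omega))_{x\in Z}$ has Euclidean norm at most $tS|Z|^{1/2}$. It lies in a subspace of dimension at most $n/K$ that depends only on $Z$ and $\omega$. If $\Pi$ is the orthogonal projection onto this subspace, then $|F(v_0^\omega)|\le SY_2$ with $Y_2=t|Z|^{1/2}|\Pi\epsilon|$. By the Cauchy-Schwarz inequality,
\[
\EE Y_2\le t\Big(\frac{n'}Q\cdot\frac{n'}K\Big)^{1/2}\le2tK^{-3/8}\,\frac{n'}Q\le\frac{n'}Q.
\]

The variable $Y=Y_1+Y_2$ is bounded by $Y_{\max}=(4+t)n'$. H\"older's inequality gives
\[
\frac{tn'}Q=\EE F(v)\le\EE(SY)\le\alpha\,(mY_{\max})^{1/p}\Big(\frac{5n'}Q\Big)^{1-1/p}.
\]
If $p$ is large in terms of the graph and $K$, the right side is at most $10\alpha n'/Q$. Hence $\alpha\ge t/10$.
\end{proof}

\subsection{Complete graphs}
For $p\neq2$ the algebraic rate in Theorem \ref{thm:main} cannot be replaced by a geometric rate that is uniform in the graph, however the list is chosen. This leaves open what can be gained by adapting the list to the load or to the iterates.

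\begin{prop}
Let $p\ne2$, $K\ge2$ and $n>2K$, and let $\sG$ be the complete graph on $n+1$ vertices. For every list of $K$-decompositions there is a load with the following property. If $z_k\le C\varrho^k$ holds for some $C,\varrho>0$, all $k$ and all $v^0$ with $J(v^0)\le0$, then $\varrho\ge1-2^{1-n/2}$.
\end{prop}
\begin{proof}
In this proof constants may depend on the graph and on the list. At least $2^{n-1}$ sets $S\subset\Gamma$ have $|S|>K$. A subspace of dimension at most $n/2$ contains at most $2^{n/2}$ indicator vectors. So there is a set $S$ with $|S|>K$ whose indicator $1_S$ lies in the coarse space for at most a fraction $\tau=2^{1-n/2}$ of the list.

Call an edge a cut edge if exactly one of its ends lies in $S$. Mark the cut edges if $p<2$, and mark all other edges if $p>2$. Let $u^*$ equal $\min\{x,1-x\}$ on the marked edges and zero elsewhere. It is the solution for the load $f(w)=\int_\sG\phi((u^*)')w'\,dx$, and $v^*=0$.

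The gap $\Delta(v)=J(v)-\cE^*$ is the least value of $D(u^*,w)$ over the extensions $w$ of $v$. An unmarked edge contributes $|\nabla_\se v|^p/p$. On a marked edge the integrand in \eqref{eq:bregman} is comparable to the convex function $(1+|w'|^2)^{p/2}-1$ of $w'$. By Jensen's inequality, its contribution is comparable to $|\nabla_\se v|^2$ on the bounded set $\{J\le0\}$. Thus cut edges enter with the exponent $r$ and the other edges with the exponent $s<r$. The latter edges connect $S$, and they also connect its complement, which contains $o$. Therefore, on $\{J\le0\}$ and for small $t>0$,
\begin{equation}\label{eq:valley}
\dist(v,\RR1_S)^s\le C\Delta(v),\qquad\Delta(t1_S)\le Ct^r.
\end{equation}

Suppose that $\varrho<1-\tau$. Delete from the list the entries whose coarse space contains $1_S$. The first $k$ draws of the original iteration avoid them with probability at least $(1-\tau)^k$. Hence the iteration with the reduced list satisfies $\EE\Delta(v^k)\le C\tilde\varrho^{\,k}$, where $\tilde\varrho=\varrho/(1-\tau)<1$.

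None of the finitely many spaces $U_0$ and $U_P$ of the reduced list contains $1_S$. So $|w|\le C\dist(w,\RR1_S)$ on each of them. Every correction satisfies $\Delta(v^k+w_i)\le\Delta(v^k)$, and \eqref{eq:valley} gives $|v^{k+1}-v^k|\le C\Delta(v^k)^{1/s}$.

Start from $v^0=t1_S$. The sequence $\Delta(v^k)$ is nonincreasing and its mean tends to zero, so $v^k\to0$ almost surely. Consequently
\[
t\le\sum_k\EE|v^{k+1}-v^k|\le C\sum_k\min\{t^r,\tilde\varrho^{\,k}\}^{1/s}\le Ct^{r/s}\log(1/t).
\]
Since $r>s$, this fails for small $t$.
\end{proof}

\end{document}
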